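# On the Hardness of Recognizing Parametric Tournaments with Application to Sign Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A tournament has rank at most $r$ if its edges follow the signs of a skew-symmetric matrix of rank at most $r$. Veerathu and Rajkumar described the rank 2 class through forbidden configurations on four nodes and asked for a similar understanding of higher ranks. We show that, under standard complexity assumptions, higher ranks have no such description, and large ranks do not even have an approximate one.

Our main result is that, for every sufficiently large constant $r$, it is NP-hard to distinguish tournaments of rank at most $r$ from tournaments of rank greater than $r^{\log r/(2\log\log r)}$. The same gap holds for the sign rank of a $\pm1$ matrix. Hence, unless P = NP, neither sign rank nor its logarithm, the unbounded-error communication complexity, can be approximated within any constant factor. We also show that exact recognition of the rank $r$ class is complete for the existential theory of the reals for every even $r\ge4$.

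## 1 Introduction

Recording the winner of every pair among $n$ items produces a tournament. Parametric preference models explain it by giving each item a vector in $\mathbb R^r$ and deciding each pair by a skew-symmetric bilinear form. The Bradley–Terry–Luce model has $r=2$, while the Blade-Chest [8] and low rank pairwise ranking [20] models allow larger $r$. A modeller therefore needs to know which tournaments a given $r$ can express.

Veerathu and Rajkumar [25] approached this question through forbidden configurations. For $r=2$ the approach succeeds: excluding two tournaments on four nodes characterizes the class [25, 21], and the resulting structure yields an optimal ranking algorithm. They left the forbidden configurations of higher ranks open.

An exact description is more than a modeller needs. It would be enough to have a checkable condition that holds for every rank $r$ tournament and guarantees rank at most $100r$, or even $r^{100}$. We show that this weaker goal is also unattainable.

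**Our Contributions.** Our first result locates the point at which exact descriptions stop. For every even $r\ge 4$, recognizing the rank $r$ class is complete for the existential theory of the reals, $\exists\mathbb R$ (Theorem 1).

Our second and main result is that the rank is NP-hard to approximate within any fixed power of the optimum (Theorem 2). This holds already for tournaments made of two acyclic blocks, and it holds for the sign rank of matrices.

Finally, we apply these results to forbidden configurations, to communication complexity, and to learning from pairwise comparisons. When only some pairs have been compared, the hardness gap becomes exponential.

## 2 Related Work

Rajkumar, Veerathu and Mir [21] continued the study in [25]. They identified rank 2 tournaments with locally transitive tournaments and obtained particular forbidden configurations for each rank from Forster's bound [11].

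Basri et al. [4] and Bhangale and Kopparty [5] proved that deciding whether a matrix has sign rank at most 3 is hard, using the theorem of Mnëv [17] and Shor [23]. Theorem 1 adapts their idea. The added difficulty is that every pair of nodes must be oriented without knowing a realization.

Their result excludes approximation factors below $4/3$, and we know of no stronger NP-hardness bound. Lee and Shraibman [15] asked whether sign rank can be approximated efficiently. Alon, Moran and Yehudayoff [1] gave an $O(n/\log n)$-approximation. Large hardness gaps are known for low rank matrix completion [7], but there the numerical values of entries are prescribed and the other entries are free.

Our proof builds on two existing ideas. One is the regularity of semialgebraic relations [2, 12], which is a known source of sign rank lower bounds [14]. Lemma 3 is a weak form of the oblivious regularity lemma of Tidor and Yu [24]. The other is the extraction of small cores from long codes, as in the work of Dinur and Safra [10] and Dinur et al. [9] on vertex cover. Lemma 4 follows the argument of [10], which combines Russo's formula with Friedgut's theorem. We prove both lemmas in the form we need. The new steps are the exchange lemma of Section 5 and the product construction of Section 6.

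## 3 Preliminaries

Logarithms are to base 2. We write $i\succ j$ if $i$ beats $j$. The *rank* $\mathrm{rk}(\mathbf T)$ is the least rank of a real skew-symmetric matrix $M$ with $M_{ij}>0$ whenever $i\succ j$. For even $r$, let $\mathcal T_r$ be the class of tournaments of rank at most $r$. Equivalently, the nodes have embeddings in $\mathbb R^r$ such that each edge is oriented by the sign of
$$\omega(x,y)=\sum_{k=1}^{r/2}(x_{2k-1}y_{2k}-x_{2k}y_{2k-1}).$$

The *sign rank* $\mathrm{sr}(S)$ of a $\pm1$ matrix $S$ is the least rank of a real matrix with these strict signs. If $S$ is partial, only its specified entries are constrained.

A *Label Cover instance* is a bipartite graph with sides $U_0,U_1$, edge set $E$ and label set $[L]$. An edge $e$ has endpoints $e(0)\in U_0$ and $e(1)\in U_1$, and a relation $R_e\subseteq[L]^2$. A labelling $\lambda$ satisfies $e$ if $(\lambda(e(0)),\lambda(e(1)))\in R_e$. The *value* is the largest fraction of edges satisfied by one labelling.

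We use four published results.

**Fact A** [3, 22]. For every $\gamma>0$ there are a constant $L$ and a polynomial-time reduction from 3-SAT to Label Cover with label set $[L]$. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\gamma$.

**Fact B** [16]. Let $X$ be a set of $n$ points in $\mathbb R^d$, where $d\ge2$, and let $2\le s<n$. Then $X$ has a partition into classes of sizes in $[s,2s)$, each contained in a relatively open, possibly unbounded simplex, such that every hyperplane crosses at most $C_d(n/s)^{1-1/d}$ of these simplices. Here crossing means meeting without containing.

**Fact C** [13; 18, Section 10.3]. Let $\Omega$ be a finite probability space whose atoms have probability at least $\kappa$. The *total influence* of $f:\Omega^N\to\{0,1\}$ is the sum over $i$ of the probability that resampling coordinate $i$ changes $f$. If it is at most $K$, then $f$ agrees with probability at least $1-\epsilon$ with a Boolean function of a bounded number of coordinates. The bound depends only on $\kappa,K,\epsilon$.

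**Fact D** [17, 23; 6]. It is $\exists\mathbb R$-complete, and in particular NP-hard, to decide whether a uniform rank 3 chirotope $\chi$ is *realizable*, meaning that $\chi(i,j,k)=\operatorname{sign}\det(b_i,b_j,b_k)$ for some vectors $b_i\in\mathbb R^3$.

## 4 Recognizing $\mathcal T_r$

Membership in $\mathcal T_2$ can be decided by inspecting all sets of four nodes. The situation changes at the next possible rank.

**Theorem 1 (Exact recognition).** *For every even $r\ge4$, deciding membership in $\mathcal T_r$ is $\exists\mathbb R$-complete.*

The proof uses planar incidence constraints, which need not survive in higher dimensions. The main theorem requires a different argument. Put
$$g(r)=r^{\log r/(2\log\log r)}.$$

**Theorem 2 (Approximate recognition).** *There is a constant $r_0$ such that, for every even $r\ge r_0$, the following problems are NP-hard.*

*(a) Given a tournament $\mathbf T$, distinguish $\mathrm{rk}(\mathbf T)\le r$ from $\mathrm{rk}(\mathbf T)>g(r)$. This holds even if $\mathbf T$ comes with a partition into two acyclic sets.*

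*(b) Given a fully specified sign matrix $S$, distinguish $\mathrm{sr}(S)\le r$ from $\mathrm{sr}(S)>g(r)$.*

The idea is as follows. Any $K+1$ vectors in $\mathbb R^K$ are linearly dependent, and no linear functional can reproduce the signs of the coefficients in the dependency. From an unsatisfiable formula we build a matrix in which every embedding of the columns has many $(K+1)$-tuples whose dependencies have the same signs. Across these tuples the rows demand every sign pattern, so the embedding fails. If the formula is satisfiable, a solution lets each row describe its pattern in very few dimensions.

## 5 Hands of Cards

**Definition 1.** Let $C$ and $\Pi$ be finite sets. A *$D$-test* on $C^\Pi$ consists of a map $v:C\to\mathbb R^D$ and at most $D$ polynomials of degree at most $D$ on $(\mathbb R^D)^\Pi$. The *type* of a tuple $(c_p)_{p\in\Pi}$ is the list of signs, in $\{-,0,+\}$, of these polynomials at $(v(c_p))_{p\in\Pi}$.

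The first lemma reduces an embedding to a bounded partition. Each set is partitioned without knowledge of the sets with which it will be combined.

**Lemma 3 (Cells).** *For all $h,D\ge1$ and $\eta>0$ there is $\delta>0$ with the following property. To every finite set $X$ with a map into $\mathbb R^D$ one can assign a partition into cells of size at least $\delta|X|$. For any $h$ such sets and any $D$ polynomials of degree at most $D$ on $(\mathbb R^D)^h$, a uniformly random element of $X_1\times\dots\times X_h$ lies, with probability at least $1-\eta$, in a product of cells on which the type is constant.*

The second lemma says that a dense set can be reached from a random point by changing a few fixed coordinates and a random set of others.

**Lemma 4 (Cores).** *Let $A$ be a finite set and $\delta,p,\eta\in(0,1)$. There is a constant $s_0$ such that, for every $N$, every $B\subseteq A^N$ of density at least $\delta$ has a set $J\subseteq[N]$ with $|J|\le s_0$, called its core, with the following property. Choose $x\in A^N$ uniformly, and independently put each coordinate in a set $W$ with probability $p$. With probability at least $1-\eta$, some $y\in B$ agrees with $x$ outside $J\cup W$.*

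Fix $t\ge1$. Let $P=\{0,1\}^t$ be the set of *positions*, and put $h=2^t$. Fix a Label Cover instance and a group $A$ of the form $\{\pm1\}^d$ under coordinatewise multiplication.

**Definition 2.** A *site* is a tuple $\mathbf e=(e_1,\dots,e_t)\in E^t$. Its *view* from position $j$ is $\mathbf e[j]=(e_1(j_1),\dots,e_t(j_t))$. A *card* is a triple $(j,u,y)$ with
$$j\in P,\qquad u\in U_{j_1}\times\dots\times U_{j_t},\qquad y\in A^{[t]\times[L]}.$$
A *hand* at $\mathbf e$ is a tuple of $h$ cards of the form $(j,\mathbf e[j],y_j)_{j\in P}$. A *random hand* has a uniform site and independent uniform $y_j$.

**Definition 3.** Fix a hand at $\mathbf e$, a *message* $\sigma\in A^P$, and a *key* $x\in A^{[t]\times\{0,1\}\times[L]}$. A triple $(s,a,l)$ is *clean* if the equation
$$\sigma_j=y_j(s,l)\,x(s,a,l)\tag{1}$$
fails for at most one position $j$ with $j_s=a$. The hand *encodes $\sigma$ with key $x$* if, for every $s\in[t]$ and every $(l_0,l_1)\in R_{e_s}$, at least one of $(s,0,l_0)$ and $(s,1,l_1)$ is clean.

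A satisfying labelling recovers all but $t+1$ entries of the message from the cards and $t$ entries of the key. When the value is small, the type of a hand usually excludes no message at all.

**Lemma 5 (Exchange).** *For all $t,A,D$ and $\eta>0$ there is $\gamma>0$, independent of $L$, with the following property. Suppose the instance has value at most $\gamma$, and fix a $D$-test on $P$-tuples of cards. With probability at least $1-\eta$ over a random hand, every message $\sigma\in A^P$ is encoded, with some key, by a hand of the same site and the same type.*

## 6 Product Designs

We will use cards as columns and hands as rows. This specifies only $h$ entries in each row. Filling in the other entries costs about $2h$ dimensions, which would erase a lower bound of $h$. We therefore take a product of $m$ hands. The lower bound becomes $h^m$, while the cost of filling in is only about $2mh$.

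**Definition 4.** A *design* of depth $m$ over a finite index set $I$ has column set $C_1\times\dots\times C_m$, where each $C_f$ is the set of cards of some Label Cover instance and group. A column $c$ has a position $\operatorname{pos}(c)\in P^m$.

A *box* is a product of $m$ hands, one from each factor. It contains exactly one column in each position. A *random box* is a product of independent random hands. Each *row* $\rho$ of the design carries a box and a message $\sigma^\rho\in\{\pm1\}^{P^m\times I}$.

The factors must be built with rapidly increasing constants. Algorithm 1 does this for a fixed $t$.

**Algorithm 1** `BuildDesign`$(\varphi;m,I,D,\eta)$

1. If $m=0$, return one column and one row for each message in $\{\pm1\}^I$.
2. Put $A=\{\pm1\}^{P^{m-1}\times I}$. Take $\gamma$ from Lemma 5 for $(t,A,Dh^{m-1},\eta/2)$.
3. Apply Fact A to the formula $\varphi$ with this $\gamma$. Let $C_1$ be the resulting set of cards over $A$.
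4. Put $Z=([t]\times\{0,1\}\times[L])\sqcup P$ and $Q=h|A|^{tL}$. A key and a message together form an element $(x,\sigma)$ of $A^Z=\{\pm1\}^{P^{m-1}\times(I\times Z)}$.
5. Let $\mathcal D'$ be the output of `BuildDesign`$(\varphi;m-1,I\times Z,DQ^h,\eta/2)$, with column set $C'$.
6. Return the design with columns $C_1\times C'$ and the following rows. For every hand $H$ that encodes some $\sigma$ with some key $x$, and every row $\rho'$ of $\mathcal D'$ with message $(x,\sigma)$, create a row $(H,\sigma,x,\rho')$. Its box is $H\times\operatorname{box}(\rho')$ and its message is $\sigma$.

**Theorem 6.** *For fixed $t,m,I,D,\eta$, Algorithm 1 runs in polynomial time and its output has the following properties.*

*(a) If $\varphi$ is satisfiable, then for each $i\in I$ there is a matrix $M_i$ of rank at most $(8t+1)^m$ such that $\operatorname{sign}M_i(\rho,c)=\sigma^\rho(\operatorname{pos}(c),i)$ whenever $c\in\operatorname{box}(\rho)$.*

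*(b) If $\varphi$ is unsatisfiable, fix any $D$-test on $P^m$-tuples of columns. With probability at least $1-\eta$ over a random box, every message is carried by a row whose box has the same type.*

Now take $|I|=1$, $D=h^m$ and $\eta=1/2$. Define a partial sign matrix by $S^\circ(\rho,c)=\sigma^\rho(\operatorname{pos}(c))$ for $c\in\operatorname{box}(\rho)$. Let $S$ be obtained by setting all other entries to $+1$.

**Theorem 7.** *Let $t,m\ge1$. If $\varphi$ is satisfiable, then*
$$\mathrm{sr}(S^\circ)\le(8t+1)^m,\qquad \mathrm{sr}(S)\le(8t+1)^m+m(2^{t+1}+1).$$
*If $\varphi$ is unsatisfiable, then $\mathrm{sr}(S)\ge\mathrm{sr}(S^\circ)\ge2^{tm}$.*

Theorem 2 follows by taking $m$ close to $t/\log t$.

## 7 Applications

**Forbidden configurations.** A tournament is *$\mathcal F$-free* if none of its sub-tournaments is isomorphic to a member of $\mathcal F$. The next result covers finite families and all infinite families whose members have short certificates.

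**Corollary 1.** *Assume NP $\ne$ coNP, and let $\mathcal F$ be a family of tournaments whose membership problem is in NP.*

*(a) For even $r\ge4$, the class of $\mathcal F$-free tournaments is not $\mathcal T_r$.*

*(b) For even $r\ge r_0$, if every tournament in $\mathcal T_r$ is $\mathcal F$-free, then so is some tournament of rank greater than $g(r)$.*

**Learning from pairwise comparisons.** By Theorem 2, fitting a model to a complete set of outcomes is hard even if the learner may use rank $g(r)$ in place of $r$. Missing comparisons increase the gap.

**Corollary 2.** *Let $r\ge18$ be even. Given the outcomes of some pairwise comparisons, it is NP-hard to distinguish whether they extend to a tournament in $\mathcal T_r$ or all their extensions have rank at least $2^{\lfloor(r-2)/16\rfloor}$.*

**Remark.** These statements concern who beats whom. If exact preference probabilities and the link function are known for all pairs, the rank of that particular preference matrix can be found by linear algebra.

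**Communication complexity.** The unbounded-error communication complexity of $S$ equals $\log\mathrm{sr}(S)$ up to an additive constant [19].

**Corollary 3.** *Given the truth table of a two-party Boolean function, it is NP-hard to approximate its unbounded-error communication complexity within any constant factor.*

## 8 Conclusion

Rank 2 is the only rank at which parametric tournaments can be recognized efficiently, unless P = NP. At large constant ranks, even a polynomial loss in dimension does not help. Our gap is bounded by a function of $r$, and it applies only when $r$ is large. It remains open whether some fixed rank, perhaps 4, is hard to distinguish from every larger constant.

## References

[1] N. Alon, S. Moran, A. Yehudayoff. Sign rank versus VC dimension. *COLT*, 2016.

[2] N. Alon, J. Pach, R. Pinchasi, R. Radoičić, M. Sharir. Crossing patterns of semi-algebraic sets. *J. Combin. Theory Ser. A* 111, 2005.

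[3] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.

[4] R. Basri, P. Felzenszwalb, R. Girshick, D. Jacobs, C. Klivans. Visibility constraints on features of 3D objects. *CVPR*, 2009.

[5] A. Bhangale, S. Kopparty. The complexity of computing the minimum rank of a sign pattern matrix. arXiv:1503.04486, 2015.

[6] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, G. Ziegler. *Oriented Matroids*. Cambridge University Press, second edition, 1999.

[7] D. Chawin, I. Haviv. New hardness results for low-rank matrix completion. *MFCS*, 2025.

[8] S. Chen, T. Joachims. Modeling intransitivity in matchup and comparison data. *WSDM*, 2016.

[9] I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* 34, 2005.

[10] I. Dinur, S. Safra. On the hardness of approximating minimum vertex cover. *Ann. of Math.* 162, 2005.

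[11] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002.

[12] J. Fox, J. Pach, A. Suk. A polynomial regularity lemma for semialgebraic hypergraphs and its applications in geometry and property testing. *SIAM J. Comput.* 45, 2016.

[13] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18, 1998.

[14] H. Hatami, P. Hatami, W. Pires, R. Tao, R. Zhao. Lower bound methods for sign-rank and their limitations. *RANDOM*, 2022.

[15] T. Lee, A. Shraibman. An approximation algorithm for approximation rank. *CCC*, 2009.

[16] J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.* 8, 1992.

[17] N. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346, 1988.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

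[19] R. Paturi, J. Simon. Probabilistic communication complexity. *J. Comput. System Sci.* 33, 1986.

[20] A. Rajkumar, S. Agarwal. When can we rank well from comparisons of $O(n\log n)$ non-actively chosen pairs? *COLT*, 2016.

[21] A. Rajkumar, V. Veerathu, A. B. Mir. A theory of tournament representations. arXiv:2110.05188, 2021.

[22] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.

[23] P. Shor. Stretchability of pseudolines is NP-hard. *The Victor Klee Festschrift*, DIMACS Series 4, 1991.

[24] J. Tidor, H.-H. H. Yu. Multilevel polynomial partitioning and semialgebraic hypergraphs: regularity, Turán, and Zarankiewicz results. arXiv preprint, 2024.

[25] V. Veerathu, A. Rajkumar. On the structure of parametric tournaments with application to ranking from pairwise comparisons. *NeurIPS*, 2021.

## A Appendix

### Proof of Theorem 1

Membership in $\mathcal T_r$ is the solvability of a system of polynomial inequalities, so it lies in $\exists\mathbb R$.

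For hardness, take a uniform rank 3 chirotope $\chi$ on $\{0,\dots,n\}$, with $n\ge2$. We use the following standard properties [6].

- After reorienting and renumbering, we may assume that $\chi(0,i,j)=+1$ for $1\le i<j\le n$.
- The *topes* of $\chi$ arise from the vectors $\pm(\chi(i,j,k))_k$, for $i\ne j$, by replacing the two zeros with arbitrary signs. There are $n(n+1)+2$ topes, and they determine $\chi$ up to a global sign.
- In a realization, the topes are exactly the strict sign patterns of linear functionals on $b_0,\dots,b_n$.

Define $\mathbf T$ as follows. It has nodes $b_0,\dots,b_n,g_1,\dots,g_{r-3}$, each beating all later ones in this list. It also has a node $\rho=(\tau,z)$ for each tope $\tau$ and each $z\in\{\pm1\}^{r-3}$. Let $\rho\succ b_i$ exactly when $\tau_i=+1$, and $\rho\succ g_k$ exactly when $z_k=+1$. Give these last nodes distinct positive numbers $\nu(\rho)$. For $\rho'=(\tau',z')$ with $\nu(\rho)<\nu(\rho')$, let $\rho\succ\rho'$ exactly when $\tau_0z'_1=+1$.

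*Suppose $\mathbf T\in\mathcal T_r$*, and identify nodes with their embeddings. The functionals $\omega(\cdot,g_k)$ take every strict sign pattern, so they are independent. Their common kernel $V$ has dimension 3.

Fix $\tau$. As $z$ varies, the vectors $(\omega((\tau,z),g_k))_k$ meet every open orthant, so their convex hull contains $0$. Hence a convex combination $a_\tau$ of the nodes $(\tau,z)$ lies in $V$, and $\operatorname{sign}\omega(a_\tau,b_i)=\tau_i$ for all $i$.

Perturb the functionals $\omega(\cdot,b_i)|_V$ into general position. Their topes include those of $\chi$, and the two sets have equal size. They therefore realize $\chi$ or $-\chi$. Negating all vectors exchanges these two cases, so $\chi$ is realizable.

*Suppose $b_0,\dots,b_n\in\mathbb R^3$ realize $\chi$.* Choose functionals $a_\tau$ with $\operatorname{sign}a_\tau(b_i)=\tau_i$. Put $f=b_0-\epsilon(b_1-b_n)$ and $\theta(x,y)=\det(f,x,y)$. For small $\epsilon>0$ we have $\operatorname{sign}a_\tau(f)=\tau_0$, and $\theta(b_i,b_j)>0$ for $1\le i<j$. Also, for $j\ge1$,
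$$\theta(b_0,b_j)=\epsilon\big(\det(b_0,b_1,b_j)+\det(b_0,b_j,b_n)\big)>0.$$

Choose a basis $e_1,e_2,e_3$ with $e_3=f$ and $\theta(e_1,e_2)=1$. Identify it with the first three standard basis vectors of $\mathbb R^r$, so that $\omega$ restricts to $\theta$. Put $g_k=b_n-kb_0+\epsilon'e_{3+k}$. At $\epsilon'=0$,
$$\omega(b_i,g_k)=\theta(b_i,b_n)+k\theta(b_0,b_i)>0,\qquad \omega(g_k,g_{k'})=(k'-k)\theta(b_0,b_n).$$
So all edges among the $b_i$ and $g_k$ are correct for small $\epsilon'>0$.

The $g_k$ complete $e_1,e_2,e_3$ to a basis. For each $\rho=(\tau,z)$ we can therefore choose $w_\rho$ such that $\omega(w_\rho,\cdot)$ equals $a_\tau$ on $\mathbb R^3$ and equals $z_k$ at $g_k$. Embed $\rho$ as $w_\rho+K^{\nu(\rho)}z_1f$.

The functional $\omega(f,\cdot)$ is positive at $g_1$ and vanishes at every $b_i$ and every other $g_k$. Hence the edges between $\rho$ and these nodes are correct. On the embeddings of $\rho$ and $\rho'$, the form $\omega$ equals
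$$\omega(w_\rho,w_{\rho'})+K^{\nu(\rho')}z'_1a_\tau(f)-K^{\nu(\rho)}z_1a_{\tau'}(f).$$
For $\nu(\rho)<\nu(\rho')$ and large $K$, its sign is $\tau_0z_1'$. Thus $\mathbf T\in\mathcal T_r$. ∎

### Proof of Lemma 3

Lift each point to the vector of its monomials of degrees $1,\dots,D$. Append one coordinate that makes the elements of $X$ distinct. The lifted points lie in $\mathbb R^d$, where $d$ depends only on $D$. Each of the given polynomials becomes a function that is affine in each of its $h$ lifted arguments.

Let $\delta<1/2$. If $\delta|X|\le1$, use singletons as cells and as simplices. Otherwise apply Fact B with $s=\lceil\delta|X|\rceil\le2\delta|X|$. In either case, for any affine function, the cells on whose simplices its sign is not constant contain at most a fraction
$$\beta=2C_d(2\delta)^{1/d}$$
of $X$.

Truncate each simplex by a large cube and shrink it slightly. This gives $\kappa$ points of the simplex, repetitions allowed, whose convex hull contains the cell. Here $\kappa$ depends only on $d$. Call these points the *corners* of the cell, and number them.

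The $h$ cells of a random tuple are independent. Fix a polynomial, an index $j\in[h]$, and a corner number for every other index. Substituting those corners leaves an affine function of argument $j$ that is independent of the $j$-th cell. With probability at least $1-\beta$, it has the same sign at all corners of that cell.

Choose $\delta$ so that $Dh\kappa^{h-1}\beta\le\eta$. With probability at least $1-\eta$, all these events hold together. Each polynomial then has the same sign on any two tuples of corners that differ in one index, and hence on all tuples of corners. Its value at any tuple in the product of cells is a convex combination of these values, so it has that sign too. ∎

### Proof of Lemma 4

For $w\in(A\cup\{*\})^N$, let $f(w)=1$ if some $y\in B$ agrees with $w$ at every coordinate that is not a star, and let $f(w)=0$ otherwise. Replacing an entry by a star cannot decrease $f$.

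Let $\mu_q$ be the product distribution in which each entry is a star with probability $q$ and is otherwise uniform in $A$. Put $F(q)=\mathbb E_{\mu_q}f$. Then $\delta\le F(q)\le1$, and differentiation gives
$$F'(q)=\sum_{i=1}^N d_i,\qquad d_i=\mathbb E\big[f(w^{i\to*})-f(w^{i\to a})\big],$$
where $a\in A$ is uniform. By the mean value theorem, some $q\in[p/2,p]$ has $F'(q)\le2/p$.

If resampling coordinate $i$ changes $f$, then one of the two values differs from $f(w^{i\to*})$. This has probability at most $2d_i$. So the total influence under $\mu_q$ is at most $4/p$. Every atom has probability at least $\min\{p/2,(1-p)/|A|\}$.

Fact C gives a Boolean function $\tilde f$ that depends only on a set $J$ of at most $s_0$ coordinates and satisfies $\Pr[f\ne\tilde f]\le\eta\delta/2$. Here $s_0$ is independent of $N$. Since $\Pr[\tilde f=1]\ge\delta/2$, we have $\Pr[f=0\mid\tilde f=1]\le\eta$.

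Thus, for some assignment to $J$, the conditional probability that $f=1$ is at least $1-\eta$. It cannot decrease when this assignment is replaced by stars and $q$ is raised to $p$. This is the required statement. ∎

### Proof of Lemma 5

For each pair $(j,u)$, identify the cards $(j,u,y)$ with $A^{[t]\times[L]}$. Partition them using the map $v$ of the test and Lemma 3, with error $\eta/2$. There are at most $1/\delta$ cells, each of density at least $\delta$.

Apply Lemma 4 to each cell, with $p=1/h$ and error $1/(2h)$. Let $J(j,u)\subseteq[t]\times[L]$ be the union of the resulting cores. For a site $\mathbf e$, define
$$\Lambda(s,a)=\{l:\ (s,l)\in J(j,\mathbf e[j])\text{ for some }j\text{ with }j_s=a\}.$$
Each of these lists has size at most $b=hs_0/\delta$, a constant independent of $L$. Call the site *good* if $R_{e_s}$ is disjoint from $\Lambda(s,0)\times\Lambda(s,1)$ for every $s$.

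*Most sites are good.* Fix $s$ and all edges of the site other than $e_s$. A position with $j_s=a$ sees only the endpoint $e_s(a)$ of this edge. So $\Lambda(s,a)$ is a function of that endpoint alone, and we obtain a list for every vertex of the instance.

Label each vertex uniformly from its list, or arbitrarily if the list is empty. Every edge whose lists contain a satisfying pair is satisfied with probability at least $1/b^2$. Such edges therefore form a fraction at most $b^2\gamma$ of $E$. With $\gamma=\eta/(2tb^2)$, a union bound over $s$ shows that a random site is good with probability at least $1-\eta/2$.

By Lemma 3, with probability at least $1-\eta$ a random hand both has a good site and lies in a product of cells $\prod_jB_j$ of constant type. Fix such a hand and any message $\sigma$.

*Choosing the new hand.* Choose a key $x$ uniformly. Independently choose a uniform position $o(s,l)\in P$ for every $(s,l)$. For each $j$, put
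$$x_j(s,l)=\sigma_j\,x(s,j_s,l),\qquad W_j=\{(s,l):o(s,l)=j\}.$$
Each pair $(x_j,W_j)$ has the distribution in Lemma 4. By a union bound, with probability at least $1/2$ every $B_j$ contains a point $y_j$ that agrees with $x_j$ outside $J(j,\mathbf e[j])\cup W_j$. These points form a hand of the same site and type.

If $l\notin\Lambda(s,a)$, then (1) holds for all $j$ with $j_s=a$, except possibly $j=o(s,l)$. So $(s,a,l)$ is clean. Since the site is good, every pair in $R_{e_s}$ has a label outside its list. The new hand therefore encodes $\sigma$ with key $x$. ∎

### Proof of Theorem 6

All parameters in the recursion are constants independent of $\varphi$. Each of the $m$ levels has polynomially many cards and hands, so the running time is polynomial.

We prove (a) and (b) by induction on $m$. For $m=0$ there is one column and one box, and every message occurs. Both claims are then immediate. Let $m\ge1$.

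**Part (a).** Put $k=(8t+1)^{m-1}$ and fix $i\in I$. For each $z\in Z$, the induction hypothesis for the index $(i,z)$ gives vectors $\alpha_z(\rho'),\beta_z(c')\in\mathbb R^k$ such that
$$\operatorname{sign}\langle\alpha_z(\rho'),\beta_z(c')\rangle=\sigma^{\rho'}(\operatorname{pos}(c'),(i,z))\qquad\text{for }c'\in\operatorname{box}(\rho').$$

Let $\lambda$ satisfy every edge of the instance built in step 3. Consider a row $\rho=(H,\sigma,x,\rho')$ whose hand has site $\mathbf e$. By Definition 3, for each $s\in[t]$ we can choose $a_s\in\{0,1\}$ such that $(s,a_s,l_s)$ is clean, where $l_s=\lambda(e_s(a_s))$.

Let $j^{(s)}$ be the position with $s$-th bit $a_s$ at which (1) fails for this triple, or an arbitrary position if there is none. Put $j^{(0)}=(1-a_1,\dots,1-a_t)$. All these choices depend only on the row.

For any column $c=((j,u,y),c')$, define
$$X_s(\rho,c)=y(s,\lambda(u_s))[\operatorname{pos}(c'),i]\cdot\big\langle\alpha_{(s,a_s,l_s)}(\rho'),\ \beta_{(s,j_s,\lambda(u_s))}(c')\big\rangle\qquad(1\le s\le t),$$
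$$Y_s(\rho,c)=\big\langle\alpha_{j^{(s)}}(\rho'),\ \beta_j(c')\big\rangle\qquad(0\le s\le t).$$
Square brackets select a coordinate of an element of $A$. In each formula the $\alpha$-vector depends only on the row, and everything else depends only on the column. So each of these matrices has rank at most $k$.

Suppose $c\in\operatorname{box}(\rho)$. The required sign is $\sigma_j[\operatorname{pos}(c'),i]$. Recall that $\rho'$ carries the message $(x,\sigma)$.

- If $j_s=a_s$, then $u_s=e_s(a_s)$, so the two subscripts in $X_s$ agree. The inner product has sign $x(s,a_s,l_s)[\operatorname{pos}(c'),i]$. If also $j\ne j^{(s)}$, equation (1) shows that $X_s$ has the required sign.
- If $j=j^{(s)}$, the two subscripts in $Y_s$ agree, so $Y_s$ has the required sign.

Give the positions distinct numbers $\nu(j)$, and set
$$M_i=\sum_{s=1}^t\mathbf 1[j_s=a_s]\Big(\epsilon^{2s}\big(\nu(j)-\nu(j^{(s)})\big)^2X_s+\epsilon^{2s+1}Y_s\Big)+\epsilon^{2t+2}Y_0,$$
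where products are entrywise.

For $c\in\operatorname{box}(\rho)$, let $s$ be the least index with $j_s=a_s$. The nonzero term of lowest order in $\epsilon$ is a positive multiple of $X_s$ if $j\ne j^{(s)}$, and of $Y_s$ if $j=j^{(s)}$. If there is no such $s$, then $j=j^{(0)}$ and only $Y_0$ remains. Hence all required signs are correct for sufficiently small $\epsilon>0$.

The matrix $\mathbf 1[j_s=a_s]$ has rank at most 2, and $(\nu(j)-\nu(j^{(s)}))^2$ has rank at most 3. Rank is submultiplicative under entrywise products, so
$$\operatorname{rank}M_i\le t(6k+2k)+k=(8t+1)^m.$$

**Part (b).** Fix a $D$-test with map $v$. A random box is $H_0\times F_0$, where $H_0$ is a random hand and $F_0$ is an independent random box of $\mathcal D'$. Let $\mathbf e$ be the site of $H_0$. We define two events.

First condition on $F_0$. Map each card $b\in C_1$ to $(v(b,c'))_{c'\in F_0}$. Together with the original polynomials, this is a $Dh^{m-1}$-test on hands. By Lemma 5, the following holds with probability at least $1-\eta/2$.

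> **(E1)** For every $\sigma\in A^P$, some hand $H$ at $\mathbf e$ encodes $\sigma$ with some key, and $H\times F_0$ has the same type as $H_0\times F_0$.

Next condition on $\mathbf e$. Exactly $Q$ cards occur in hands at $\mathbf e$, and there are at most $Q^h$ such hands. Map each $c'\in C'$ to the list of the vectors $v(b,c')$ over these $Q$ cards $b$. For each hand $H$ at $\mathbf e$ and each original polynomial, take the polynomial that evaluates it on $H\times F$, as a function of the images of the columns of $F$.

After padding with zero coordinates, this is a $DQ^h$-test for $\mathcal D'$. It does not depend on $F_0$. By induction, the following holds with probability at least $1-\eta/2$.

> **(E2)** Every message of $\mathcal D'$ is carried by a row $\rho'$ such that, for all hands $H$ at $\mathbf e$ simultaneously, $H\times\operatorname{box}(\rho')$ has the same type as $H\times F_0$.

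With probability at least $1-\eta$, both events hold. Given $\sigma$, take $H$ and its key $x$ from (E1). Then take $\rho'$ from (E2) for the message $(x,\sigma)$. The row $(H,\sigma,x,\rho')$ has message $\sigma$, and its box has the type of $H_0\times F_0$. ∎

### Proof of Theorem 7

Suppose $\varphi$ is satisfiable. Theorem 6(a) gives a matrix $M$ of rank at most $(8t+1)^m$ with the signs of $S^\circ$.

Give the cards in each factor distinct numbers $\nu(b)$. For a row $\rho$ with box $H_1\times\dots\times H_m$ and a column $c=(c_1,\dots,c_m)$, put
$$N(\rho,c)=\sum_{f=1}^m\ \prod_{b\in H_f}\big(\nu(c_f)-\nu(b)\big)^2 .$$
This is zero on the box and positive elsewhere. The $f$-th summand is a polynomial of degree $2h$ in $\nu(c_f)$ whose coefficients depend only on $\rho$. So $\operatorname{rank}N\le m(2h+1)$. For small $\epsilon>0$, the matrix $N+\epsilon M$ has the signs of $S$.

Now suppose $\varphi$ is unsatisfiable, and assume that $\mathrm{sr}(S^\circ)\le K=h^m-1$. Take row vectors $w(\rho)$ and column vectors $v(c)$ in $\mathbb R^K$ whose inner products have the signs of $S^\circ$. After a small perturbation, any $K$ distinct columns have independent vectors.

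The $K+1$ vectors of a box $(c_p)_{p\in P^m}$ satisfy Cramer's identity
$$\sum_p\Delta_p\,v(c_p)=0,$$
where $\Delta_p\ne0$ is the suitably signed determinant that omits $c_p$. The map $v$, padded with a zero, and the polynomials $\Delta_p$ form an $h^m$-test.

Take a box with the property in Theorem 6(b), and let $\sigma_p$ be the sign of $\Delta_p$ on it. Some row $\rho$ has message $\sigma$ and a box $(c'_p)$ of the same type. The determinants $\Delta'_p$ of this box also have signs $\sigma_p$. Therefore
$$0=\sum_p\Delta'_p\,\langle w(\rho),v(c'_p)\rangle>0,$$
a contradiction. Thus $\mathrm{sr}(S)\ge\mathrm{sr}(S^\circ)\ge h^m$. ∎

### Proof of Theorem 2

Let $t$ be the largest integer with $10t2^t\le r$, and put $m=\lfloor t/\log(8t+1)\rfloor$. Then $(8t+1)^m\le2^t$ and $m\le t$. Theorem 7 gives $\mathrm{sr}(S)\le4t2^t\le r$ in the satisfiable case.

As $r\to\infty$, we have $t=(1-o(1))\log r$, and so
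$$tm=(1-o(1))\frac{(\log r)^2}{\log\log r}.$$
Hence $\mathrm{sr}(S)\ge2^{tm}>g(r)$ in the unsatisfiable case, once $r$ is large. This proves (b).

For (a), number the rows and columns of $S$ with distinct integers and use them as nodes. Among the rows, and among the columns, let the smaller number win. Let a row beat a column exactly when its entry in $S$ is $+1$.

Any matrix representing this tournament $\mathbf T$ has a submatrix with sign pattern $S$. So $\mathrm{rk}(\mathbf T)\ge\mathrm{sr}(S)$. Conversely, if $B$ has sign pattern $S$, then
$$\begin{pmatrix}0&B\\-B^{\mathsf T}&0\end{pmatrix}+\epsilon\,(j-i)_{i,j}$$
represents $\mathbf T$ for small $\epsilon>0$. Thus $\mathrm{rk}(\mathbf T)\le2\,\mathrm{sr}(S)+2$, which is at most $10t2^t\le r$ in the satisfiable case. ∎

### Proofs of Corollaries 1–3

*Corollary 1.* Containing a member of $\mathcal F$ is an NP property. If (a) failed, the NP-hard problem of Theorem 1 would lie in coNP. If (b) failed, the tournament of Theorem 2 would contain a member of $\mathcal F$ exactly when $\varphi$ is unsatisfiable. Either conclusion gives NP = coNP.

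*Corollary 2.* Apply Theorem 7 with $m=1$ and $t=\lfloor(r-2)/16\rfloor$. Regard each specified entry of $S^\circ$ as the outcome of a comparison between its row and its column. Every extension has rank at least $\mathrm{sr}(S^\circ)$, which is at least $2^t$ in the unsatisfiable case. In the satisfiable case, the block matrix above with $\epsilon=0$ agrees with all outcomes and has rank at most $2(8t+1)\le r$. It gives an embedding in $\mathbb R^r$, and a small generic perturbation of that embedding orients the remaining pairs.

*Corollary 3.* By [19], the two cases of Theorem 2(b) have complexity at most $\log r+O(1)$ and at least $(\log r)^2/(2\log\log r)-O(1)$, respectively. The ratio tends to infinity with $r$. ∎
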